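# Sharp Thresholds for Asymptotically Harmless Side Information in Portfolio Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio optimization based on Stochastic Dominance (SD) and Empirical Likelihood (EL) is implemented with moment inequalities, but its efficiency theory covers equalities. Inequalities can increase estimation error even when they are true. This study shows that the worst-case effect of convex restrictions on finitely many moments is governed by the probability $q$ that the sample already satisfies them. For bounded, weakly dependent returns in large samples, $q\ge 1/2$ implies that blockwise EL estimates every bounded expectation with an absolute error that is stochastically no larger than the plug-in error. If $q\ge q^*\approx0.2005$, no mean squared error increases. Neither threshold depends on the number, shape or correlation of the restrictions. The first is best possible among all estimators that obey the restrictions, and the second among those that also leave compliant samples unchanged. The proofs rest on two dimension-free inequalities for the projection of a Gaussian vector on a convex set. The comparisons extend to the optimized portfolio and its opportunity loss if the SD constraints bind at finitely many regular points of a restricted range.

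**Key words:** Stochastic Dominance, Empirical Likelihood, Moment inequalities, Gaussian isoperimetry. **JEL Classification:** C13, C14, G11

## 1 Introduction

Optimization under second-order Stochastic Dominance (SSD) constraints seeks a portfolio that every risk averter prefers to a benchmark (Dentcheva and Ruszczyński (2003)). It requires an estimate of the entire joint return distribution. Post, Karabatı and Arvanitis (2018), henceforth PKA, improve this estimate by using Empirical Likelihood (EL) to add side information to the data.

Their case for the SD/EL method rests on an efficiency result: correct moment *equalities* do not increase the asymptotic variance of any shortfall estimate. Their simulations and application, however, use conservative moment *inequalities*, namely bounds on the means of common factors. PKA conjecture that the efficiency gains reach the optimized portfolio, and they leave the choice of moment conditions as an open issue.

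The step from equalities to inequalities is not innocent. An inequality moves the estimate in one direction only and so creates bias. The biases from several inequalities can add up in a portfolio and outweigh the reduction in variance.

The literature on restricted normal means documents both outcomes. Isotonic regression improves each coordinate under every increasing loss (Kelly (1989); see also Hwang and Peddada (1994)), and a single true inequality is safe for every linear function (Rueda and Salvador (1995)). By contrast, sufficiently many true restrictions of tree or orthant type increase the mean squared error (MSE) of some linear function (Lee (1988); Fernández, Rueda and Salvador (1999)). Moon and Schorfheide (2009) derive the limit law of EL under nearly binding inequalities and study the resulting MSE gains. To the author's knowledge, the existing guarantees for all linear functions need few restrictions or a special geometry.

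The present study gives guarantees that need neither. They depend only on the *compliance rate* $q$, the probability that the sample moments satisfy the restrictions before any reweighting. For bounded, weakly dependent returns and convex restrictions on a fixed number of moments, the following statements hold in large samples.

- If $q\ge1/2$, EL does not worsen the estimate of any bounded expectation under any increasing loss function of the absolute error.
- If $q\ge q^*\approx0.2005$, EL does not increase the MSE of any such estimate, even if the restrictions are false.
- For $0<q<q^*$, the MSE ratio is at most $\mathbb E[\max(\xi,c)^2]$, where $\xi$ is standard normal and $c$ is its upper $q$-quantile.

No estimator that obeys the restrictions has a lower first threshold. If the estimator also leaves compliant samples unchanged, it cannot improve the second threshold or the worst-case ratio.

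The core of the analysis is a pair of inequalities for Gaussian projections (Theorems 3.3.1 and 3.3.2). Their proofs use the isoperimetric and symmetrization results of Borell (1975) and Ehrhard (1983, 1984). The value one half also appears in Fogarty (2026), who compares the probability of a convex set under two Gaussian laws with ordered covariances. The comparison here involves a biased, non-Gaussian law.

The comparisons concern one scalar estimate at a time. They carry over to the optimized portfolio under regularity conditions on the binding constraints, which confirms the conjecture of PKA in that regular case.

## 2 Methodology

### 2.1 Preliminaries

The returns $\mathbf x$ to $K$ base assets have a distribution $\mathcal F$ with bounded support. Portfolios $\boldsymbol\lambda$ and the benchmark $\boldsymbol\tau$ lie in the unit simplex $\Lambda$. The lower partial moment (LPM) and the risk reduction are
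$$\mathcal L_{\boldsymbol\lambda}(z):=\mathbb E_{\mathcal F}[(z-\mathbf x^\top\boldsymbol\lambda)_+],\qquad \mathcal D_{\boldsymbol\lambda}(z):=\mathcal L_{\boldsymbol\tau}(z)-\mathcal L_{\boldsymbol\lambda}(z).$$
Portfolio $\boldsymbol\lambda$ dominates the benchmark by SSD if $\mathcal D_{\boldsymbol\lambda}\ge0$.

Portfolio means, LPMs, risk reductions and shortfall probabilities all have the form $\mathbb E_{\mathcal F}[f]$ for a bounded measurable $f$. The plug-in approach estimates them with the empirical distribution function (EDF) $\mathcal F_T$ of the observations $\mathbf X_1,\dots,\mathbf X_T$.

### 2.2 Stage One: Probability Elicitation

Side information is a statement $\mathbb E_{\mathcal F}[\mathbf g]\in\mathcal C_T$, where $\mathbf g$ takes values in $\mathbb R^M$ and $\mathcal C_T$ is closed and convex. Bounds on factor means, sign restrictions and rankings of expected returns are examples.

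The set may depend on $T$. This covers bounds that lie a few standard errors from the true moments, such as the percentile bounds of PKA.

Divide the sample into $n:=T-B+1$ overlapping blocks of length $B$, and write $f_i:=B^{-1}\sum_{j=0}^{B-1}f(\mathbf X_{i+j})$. Blockwise EL (Kitamura (1997)) finds the probability vector $\hat\pi$ that solves
$$\min_\pi\ -\frac1n\sum_{i=1}^n\ln(n\pi_i)\quad\text{s.t.}\quad\sum_{i=1}^n\pi_i\mathbf g_i\in\mathcal C_T.\tag{1}$$
The implied distribution function (IDF) $\hat{\mathcal F}$ is given by $\mathbb E_{\hat{\mathcal F}}[f]:=\sum_i\hat\pi_if_i$. It may be chosen arbitrarily if (1) has no finite value, an event whose probability vanishes under the assumptions below.

**Definition 2.2.1:** *The compliance rate of the side information is*
$$q:=\liminf_{T\to\infty}\mathbb P\big[\mathbb E_{\mathcal F_T}[\mathbf g]\in\mathcal C_T\big].$$

Its empirical counterpart is the fraction of historical estimation windows in which no restriction is violated.

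### 2.3 Stage Two: Portfolio Optimization

Let $G_{\boldsymbol\lambda}:=\mathbb E_{\mathcal F}[u(\mathbf x^\top\boldsymbol\lambda)]$ be the goal, where $u$ is concave and continuously differentiable. Expected return is the leading case. For a compact interval $\mathcal Z$ of return thresholds, the population problem is
$$\max_{\boldsymbol\lambda\in\Lambda}G_{\boldsymbol\lambda}\quad\text{s.t.}\quad\mathcal D_{\boldsymbol\lambda}(z)\ge0,\ z\in\mathcal Z.\tag{2}$$
Solutions under $\mathcal F$, $\hat{\mathcal F}$ and $\mathcal F_T$ are denoted by $\boldsymbol\lambda^*$, $\hat{\boldsymbol\lambda}$ and $\boldsymbol\lambda_T$.

## 3 Large-sample Properties

This section reduces the IDF to a Gaussian projection, bounds that projection and shows that the bounds are sharp. All proofs are in the Appendix.

### 3.1 Additional notation and assumptions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In any dimension, $\boldsymbol\xi$ is a standard normal vector and $\gamma$ is its law. The Euclidean projection on a closed convex set $S$ is $\Pi_S$, and $\rightsquigarrow$ denotes weak convergence.

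The scaled estimation errors are
$$Z_T(f):=\sqrt T\big(\mathbb E_{\mathcal F_T}[f]-\mathbb E_{\mathcal F}[f]\big),\qquad \hat Z_T(f):=\sqrt T\big(\mathbb E_{\hat{\mathcal F}}[f]-\mathbb E_{\mathcal F}[f]\big).$$
The asymptotic MSE of a sequence $Y_T$ is $\mathrm{AMSE}[Y_T]:=\sup_N\limsup_T\mathbb E[\min(Y_T^2,N)]$.

Write $\langle f,h\rangle:=\sum_{k\in\mathbb Z}\mathrm{Cov}(f(\mathbf X_0),h(\mathbf X_k))$ for the long-run covariance, and set
$$\sigma_f^2:=\langle f,f\rangle,\qquad V:=\langle\mathbf g,\mathbf g^\top\rangle,\qquad\boldsymbol\beta_f:=V^{-1/2}\langle\mathbf g,f\rangle.$$

**Assumption 3.1.1:** *(a) $(\mathbf X_t)$ is strictly stationary and strongly mixing with summable coefficients $\alpha_k$. (b) $\mathbf g$ is bounded, $M$ is fixed and $V$ is positive definite. (c) Either $B\to\infty$ and $B^2/T\to0$, or the data are IID and $B=1$. (d) The distance from $\mathbb E_{\mathcal F}[\mathbf g]$ to $\mathcal C_T$ is $O(T^{-1/2})$.*

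Part (d) holds automatically if the side information is true or if $q>0$.

### 3.2 Limit Theory for the IDF

The first result is of a familiar type; compare Qin and Lawless (1994), Kitamura (1997) and Moon and Schorfheide (2009).

**Lemma 3.2.1:** *Under Assumption 3.1.1, every subsequence has a further subsequence and a nonempty closed convex set $S\subseteq\mathbb R^M$ with $\gamma(S)\ge q$ such that, for every bounded $f$,*
$$\hat Z_T(f)\rightsquigarrow\boldsymbol\beta_f^\top\Pi_S(\boldsymbol\xi)+N_f,$$
*where $N_f\sim N(0,\sigma_f^2-\|\boldsymbol\beta_f\|^2)$ is independent of $\boldsymbol\xi$.*

The plug-in limit corresponds to $S=\mathbb R^M$, and correct equalities correspond to $S=\{\mathbf 0\}$. For other sets, the limit is generally biased and non-normal.

### 3.3 Two Gaussian inequalities

**Theorem 3.3.1:** *Let $S\subseteq\mathbb R^d$ be closed and convex with $\gamma(S)\ge1/2$. For every unit vector $\mathbf v$ and every $t>0$,*
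$$\mathbb P\big[|\mathbf v^\top\Pi_S(\boldsymbol\xi)|>t\big]\le\mathbb P\big[|\mathbf v^\top\boldsymbol\xi|>t\big].$$

The set need not be symmetric. The inequality is also not pathwise, because a projection can enlarge an individual coordinate.

For the second inequality, define, for $c\ge0$,
$$m(c):=\mathbb E[\max(\xi_1,c)^2]=1+(c^2-1)\Phi(c)+c\,\phi(c).$$
This function increases from $m(0)=1/2$ to infinity. Let $c^*\approx0.8399$ solve $m(c^*)=1$, and put
$$q^*:=\Phi(-c^*)\approx0.2005.$$

**Theorem 3.3.2:** *Let $S\subseteq\mathbb R^d$ be closed and convex with $\gamma(S)\ge\Phi(-c)$, where $c\ge0$. For a unit vector $\mathbf v$, let $\Gamma:=1-\mathbb E[\mathbf v^\top\nabla\Pi_S(\boldsymbol\xi)\mathbf v]$. Then $0\le\Gamma\le\Phi(c)$ and*
$$\mathbb E\big[(\mathbf v^\top\Pi_S(\boldsymbol\xi))^2\big]\le1+\frac{\Gamma}{\Phi(c)}\big(m(c)-1\big)\le\max\{1,m(c)\}.$$
*In particular, $\gamma(S)\ge q^*$ implies $\mathbb E[\Pi_S(\boldsymbol\xi)\Pi_S(\boldsymbol\xi)^\top]\preceq I$. If $\gamma(S)>q^*$, the improvement in direction $\mathbf v$ is strict unless $S$ is invariant under translation along $\mathbf v$.*

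Both theorems are exact statements about restricted maximum likelihood estimation of a normal mean with known covariance. In the second, $S$ need not contain the origin.

### 3.4 Asymptotic Efficiency

**Theorem 3.4.1:** *Let Assumption 3.1.1 hold and let $f$ be bounded and measurable.*

*(i) If $q\ge1/2$, then, for every $t>0$,*
$$\limsup_T\mathbb P[|\hat Z_T(f)|>t]\le\lim_T\mathbb P[|Z_T(f)|>t].$$

*(ii) If $q\ge\Phi(-c)$ with $c\ge0$, then*
$$\mathrm{AMSE}[\hat Z_T(f)]\le\max\{1,m(c)\}\,\mathrm{AMSE}[Z_T(f)].$$
*The factor equals one if $q\ge q^*$.*

Part (i) is a first-order dominance relation between absolute errors. It implies that a conventional plug-in confidence interval keeps at least its nominal asymptotic coverage, at every level, when it is recentered at the EL estimate.

Part (ii) also limits the damage from tighter information. For $q=0.10$, $0.05$ and $0.01$, the factor is about $1.80$, $2.79$ and $5.43$.

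### 3.5 Sharpness

A particular set can be harmless at a lower compliance rate; correct equalities are an example. The thresholds cannot, however, be lowered as general guarantees.

Consider $d$ securities with returns $\pm1$, independent across securities and over time, and with mean vector $\boldsymbol\theta/\sqrt T$. The parameter $\boldsymbol\theta$ is an unknown point of the sphere $\Theta$ of radius $R$. Let $\mathbf x$ here denote the security returns, and take $\mathbf g(\mathbf x)=\mathbf x$.

The base assets are the long and short positions in the securities. Hence $f_{\boldsymbol\theta}(\mathbf x):=\boldsymbol\theta^\top\mathbf x/R$ is a multiple of a portfolio return. Its scaled plug-in error is asymptotically standard normal.

Call an estimator $\tilde{\mathcal F}$ *coherent* if $\mathbb E_{\tilde{\mathcal F}}[\mathbf g]\in\mathcal C_T$ in every sample. Call it *non-intrusive* if it equals the EDF whenever the sample complies. Write $\tilde Z_T$ for its scaled error.

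**Theorem 3.5.1:** *Let $0<\epsilon<c$. There exist $d$, $R$ and sets $\mathcal C_T$, defined by finitely many two-sided bounds on factor means, with the following properties.*

*(a) The bounds are true for every $\boldsymbol\theta\in\Theta$, and $q\ge\Phi(-c)-\epsilon$ along every sequence in $\Theta$.*

*(b) For every coherent estimator, there is a sequence $\boldsymbol\theta_T\in\Theta$ along which*
$$\liminf_T\mathbb P\big[|\tilde Z_T(f_{\boldsymbol\theta_T})|>c-\epsilon\big]\ge1-\epsilon.$$

*(c) If the estimator is also non-intrusive, then $\mathrm{AMSE}[\tilde Z_T(f_{\boldsymbol\theta_T})]\ge m(c)-\epsilon$ along that sequence.*

The proof of Theorem 3.4.1 applies to these drifting IID markets with $B=1$, using Lindeberg's central limit theorem. The upper and lower bounds are therefore comparable.

For small $c$, part (b) shows that no coherent estimator can guarantee Theorem 3.4.1(i) at any compliance rate below one half. Part (c) shows that $q^*$ and the factor $m(c)$, $c>c^*$, are exact for EL and cannot be improved by any coherent, non-intrusive method. This covers other choices of the divergence in (1).

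### 3.6 Decision errors

To pass from estimates to portfolios, the contact set must be regular.

**Assumption 3.6.1:** *(a) $\mathcal D_{\boldsymbol\lambda^*}$ has finitely many zeros $z_j$ in $\mathcal Z$. They are interior and satisfy $\mathcal D''_{\boldsymbol\lambda^*}(z_j)>0$. The LPM is twice continuously differentiable in $(\boldsymbol\lambda,z)$ near each $(\boldsymbol\lambda^*,z_j)$ and $(\boldsymbol\tau,z_j)$, and so is $G$ near $\boldsymbol\lambda^*$.*

*(b) For a small $\delta>0$, write the binding constraints as $c_j(\boldsymbol\lambda)\le0$, with $c_j(\boldsymbol\lambda):=-\min_{|z-z_j|\le\delta}\mathcal D_{\boldsymbol\lambda}(z)$ for each zero and $c_j(\boldsymbol\lambda):=-\lambda_k$ for each $k$ with $\lambda^*_k=0$. Within the budget hyperplane, their gradients at $\boldsymbol\lambda^*$ are linearly independent, their Lagrange multipliers are positive, and the Hessian of the Lagrangian for minimizing $-G$ is positive definite on the common null space of the gradients.*

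Part (a) excludes from $\mathcal Z$ the extreme left tail, where both LPMs vanish, as in the restricted dominance of Davidson and Duclos (2013). Part (b) is the usual regularity condition of stochastic programming (Shapiro (1989)).

**Proposition 3.6.2:** *Under Assumptions 3.1.1 and 3.6.1, there is a bounded function $\boldsymbol\psi$, which does not depend on the side information, such that*
$$\sqrt T(\hat{\boldsymbol\lambda}-\boldsymbol\lambda^*)=\hat Z_T(\boldsymbol\psi)+o_p(1),\qquad\sqrt T(\boldsymbol\lambda_T-\boldsymbol\lambda^*)=Z_T(\boldsymbol\psi)+o_p(1).$$
*Hence, for every real function $h$ that is differentiable at $\boldsymbol\lambda^*$, both parts of Theorem 3.4.1 hold with $\sqrt T(h(\hat{\boldsymbol\lambda})-h(\boldsymbol\lambda^*))$ and $\sqrt T(h(\boldsymbol\lambda_T)-h(\boldsymbol\lambda^*))$ in place of $\hat Z_T(f)$ and $Z_T(f)$.*

The function $h$ can be a portfolio weight, a factor exposure or the true risk reduction at a contact point. The choice $h=G$ gives the opportunity loss to first order. For correct equalities, the proposition and Lemma 3.2.1 give the root-$T$ normality and relative efficiency that PKA conjecture.

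The proposition compares the sizes of errors. It does not assert that the estimated portfolio dominates the benchmark exactly.

### 3.7 Further research

It remains open whether Theorem 3.3.1 extends from symmetric strips to all symmetric convex sets. Such an extension would compare the largest errors over all portfolios and thresholds. The Gaussian inequalities hold in every dimension, but the reduction in Lemma 3.2.1 is proved only for fixed $M$.

## 4 Calibration of the Moment Conditions

The thresholds give a rule for designing bounds. Suppose that each of $F$ factor means is known to lie in an interval. Widen each interval on both sides by $s$ long-run standard errors of the sample mean. The inequality of Šidák (1967) then gives
$$q\ge(2\Phi(s)-1)^F$$
for every correlation structure and every position of the true means in their intervals. Table I lists margins that suffice.

**Table I: Sufficient margins, in standard errors**

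| Guarantee | $F=4$ | $F=10$ | $F=50$ |
|---|---|---|---|
| MSE ($q\ge q^*$) | 0.98 | 1.45 | 2.15 |
| Every increasing loss ($q\ge1/2$) | 1.41 | 1.84 | 2.47 |

PKA place bounds for four factors at percentiles of the distribution of the sample mean. With the 5th and 95th percentiles, the union bound gives $q\ge0.6$, which clears both thresholds. With the 10th and 90th percentiles and independent factors, $q=0.8^4\approx0.41$, which clears the second. These figures are only indicative, because the base case of PKA uses $B=1$, which Assumption 3.1.1 allows only for IID data.

## 5 Concluding Remarks

The advice to use conservative side information can be made exact. Under the assumptions of this study, convex restrictions that the sample satisfies at least half of the time cannot worsen the large-sample estimate of any bounded expectation. Under quadratic loss, a compliance rate slightly above one in five suffices.

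Both guarantees can be assessed in Stage One, without reference to the benchmark, the goal or the portfolio constraints. Below the thresholds, even true restrictions can do harm, and their merit has to be established case by case.

## Appendix

Symbols introduced in a proof are local to it. The following published results are used.

**(R1)** (Borell (1975)) If $A^\delta$ is the $\delta$-neighborhood of a Borel set $A$, then $\Phi^{-1}(\gamma(A^\delta))\ge\Phi^{-1}(\gamma(A))+\delta$.

**(R2)** (Ehrhard (1983)) On convex sets of positive measure, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations.

**(R3)** (Ehrhard (1984)) Let $H\ge0$ be Lipschitz on $\mathbb R^d$, and let $H^*$ be the nondecreasing function on $\mathbb R$ for which $H^*(\xi_1)$ has the law of $H(\boldsymbol\xi)$. Then $H^*$ is Lipschitz and $\mathbb E[(H^*)'(\xi_1)^2]\le\mathbb E\|\nabla H(\boldsymbol\xi)\|^2$.

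**(R4)** (Ibragimov and Linnik (1971, Theorem 18.5.4)) Under Assumption 3.1.1(a), $Z_T(f)\rightsquigarrow N(0,\sigma_f^2)$ for bounded $f$, and the variances converge.

**(R5)** (Pollard (1991)) Random convex functions that converge pointwise in probability to a finite deterministic limit converge uniformly in probability on compact sets.

### Proof for Lemma 3.2.1

Put $\varepsilon:=\sqrt{B/T}$, $\bar f:=n^{-1}\sum_if_i$ and $\Delta_i(f):=\sqrt B(f_i-\mathbb E_{\mathcal F}[f])$. For bounded $f$, we have $\bar f-\mathbb E_{\mathcal F_T}[f]=O(B/T)=o(T^{-1/2})$. Moreover,
$$n^{-1}\sum_i\Delta_i(f)\Delta_i(h)=\langle f,h\rangle+o_p(1).\tag{3}$$
In the IID case, this is the law of large numbers. Otherwise, (R4) makes the summands uniformly integrable, with means that tend to $\langle f,h\rangle$. After truncation, their covariances at lags $k\ge B$ are $O(\alpha_{k-B+1})$, so their average has variance $O(B/T)$.

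Define
$$\boldsymbol\xi_T:=\sqrt TV^{-1/2}(\bar{\mathbf g}-\mathbb E_{\mathcal F}[\mathbf g]),\quad S_T:=\sqrt TV^{-1/2}(\mathcal C_T-\mathbb E_{\mathcal F}[\mathbf g]),\quad\mathbf h_i:=\sqrt BV^{-1/2}(\mathbf g_i-\bar{\mathbf g}).$$
Then $\sum_i\mathbf h_i=\mathbf 0$ and $\varepsilon\max_i\|\mathbf h_i\|\to0$. By (3), $n^{-1}\sum_i\mathbf h_i\mathbf h_i^\top=I+o_p(1)$ and $n^{-1}\sum_i\mathbf h_i\Delta_i(f)=\boldsymbol\beta_f+o_p(1)$.

Call $\mathbf u:=\varepsilon^{-1}\sum_i\pi_i\mathbf h_i$ the shift of $\pi$. The constraint in (1) reads $\boldsymbol\xi_T+\mathbf u\in S_T$. Let $J(\mathbf u)$ be $\varepsilon^{-2}$ times the least divergence at shift $\mathbf u$. This function is convex.

Uniformly for bounded $\mathbf u$ and $\boldsymbol\eta$,
$$\frac1{\varepsilon^2n}\sum_i\ln\big(1-\varepsilon\boldsymbol\eta^\top(\mathbf h_i-\varepsilon\mathbf u)\big)=\boldsymbol\eta^\top\mathbf u-\tfrac12\|\boldsymbol\eta\|^2+o_p(1).$$
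The left side is concave in $\boldsymbol\eta$, so it has a maximizer $\boldsymbol\eta=\mathbf u+o_p(1)$. Put $w_i:=(1-\varepsilon\boldsymbol\eta^\top(\mathbf h_i-\varepsilon\mathbf u))^{-1}$. The first-order condition shows that $(w_i/n)$ is a probability vector with shift $\mathbf u$. Any $\pi$ with this shift has $\sum_i\pi_i/w_i=1$, so $(w_i/n)$ is optimal by Jensen's inequality. Thus $J(\mathbf u)=\|\mathbf u\|^2/2+o_p(1)$, uniformly on bounded sets.

The shortest feasible shift is $\mathbf u_0:=\Pi_{S_T}(\boldsymbol\xi_T)-\boldsymbol\xi_T$, which is $O_p(1)$ by Assumption 3.1.1(d). Every feasible shift satisfies $\|\mathbf u\|^2\ge\|\mathbf u_0\|^2+\|\mathbf u-\mathbf u_0\|^2$. Convexity of $J$ therefore shows that the optimal shift is $\mathbf u_0+o_p(1)$. At the optimum,
$$\hat Z_T(f)=\sqrt T(\bar f-\mathbb E_{\mathcal F}[f])+\frac1n\sum_iw_i\,\boldsymbol\eta^\top(\mathbf h_i-\varepsilon\mathbf u)\Delta_i(f).\tag{4}$$
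Since $\max_i|w_i-1|=o_p(1)$, this equals $Z_T(f)+\boldsymbol\beta_f^\top\mathbf u_0+o_p(1)$.

The maps $\Pi_{S_T}$ are 1-Lipschitz and bounded at the origin. Along a subsequence, they converge locally uniformly. So do the distance functions, whose limit is convex and has a closed convex zero set $S$. The limit of the projections is then $\Pi_S$. The Portmanteau theorem, applied to the distance from $V^{-1/2}Z_T(\mathbf g)$ to $S_T$, gives $\gamma(S)\ge q$. The limit law follows from (R4), applied jointly to $f$ and $\mathbf g$. ∎

For later use, (4) and the Cauchy-Schwarz inequality give, with probability tending to one and for all bounded $f$ at once,
$$|\hat Z_T(f)|\le A_TY_T(f),\qquad\mathbb E[Y_T(f)^2]\le C\sum_{k\in\mathbb Z}|\mathrm{Cov}(f(\mathbf X_0),f(\mathbf X_k))|.\tag{5}$$
Here $Y_T(f):=\sqrt T|\bar f-\mathbb E_{\mathcal F}[f]|+(n^{-1}\sum_i\Delta_i(f)^2)^{1/2}$, and neither $A_T=O_p(1)$ nor $C$ depends on $f$.

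### Proof for Theorem 3.3.1

Replacing $S$ by $S\times\mathbb R$ if necessary, assume $d\ge2$. Use coordinates $(x,\mathbf y)$, with $x$ along $\mathbf v$, and write $\Pi_S=(f,\mathbf p)$.

For increments between two points, a projection satisfies $(\Delta f)^2+\|\Delta\mathbf p\|^2\le\Delta f\,\Delta x+\Delta\mathbf p^\top\Delta\mathbf y$. Hence
$$\Delta f\,(\Delta f-\Delta x)\le\|\Delta\mathbf y\|^2/4.\tag{6}$$
In particular, $f$ is nondecreasing in $x$, and
$$\Delta f>t\ \text{ and }\ \|\Delta\mathbf y\|\le\delta\quad\Longrightarrow\quad\Delta x>t-\delta^2/(4t).\tag{7}$$

*Step 1: The central section.* Let $S_x:=\{\mathbf y:(x,\mathbf y)\in S\}$. The planar set $\{(x,u):\Phi(u)\le\gamma(S_x)\}$ is convex by (R2). It is closed because $\gamma(S_x)$ is upper semicontinuous in $x$. Its Gaussian measure is $\gamma(S)\ge1/2$, so it contains the origin. Thus $Y:=S_0$ satisfies $\gamma(Y)\ge1/2$. This fact is also a limiting case of the comparison in Fogarty (2026).

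Replacing $S$ by its closed $\epsilon$-neighborhood changes the projection by at most $\epsilon$. It therefore suffices to treat the case in which $\{0\}\times Y$ lies in the interior of $S$. Then $f(a,\mathbf y)$ has the sign of $a$ for every $\mathbf y\in Y$.

Put $E_a:=\{\mathbf y:f(a,\mathbf y)\ge0\}$ and $k(a):=\Phi^{-1}(\gamma(E_a))\in[-\infty,\infty]$. The function $k$ is nondecreasing, and
$$k(a)\le0\ \text{ for }a<0,\qquad k(a)\ge0\ \text{ for }a>0.\tag{8}$$

*Step 2: Reduction to the plane.* By (7), the $\delta$-neighborhood of $\{\mathbf y:f(x,\mathbf y)>t\}$ is contained in $E_{x-t+\delta^2/(4t)}$. Likewise, the $\delta$-neighborhood of $\{\mathbf y:f(x,\mathbf y)<-t\}$ is disjoint from $E_{x+t-\delta^2/(4t)}$.

Apply (R1) for each $x$ and integrate. This gives $\mathbb P[f>t]\le\gamma(\mathcal U)$ and $\mathbb P[f<-t]\le\gamma(\mathcal V)$, where
$$\mathcal U:=\{(x,u):u+\delta\le k(x-t+\delta^2/(4t))\ \text{for all }\delta\ge0\},$$
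$$\mathcal V:=\{(x,u):u-\delta\ge k(x+t-\delta^2/(4t))\ \text{for all }\delta\ge0\}.$$
It suffices to prove
$$\gamma(\mathcal U\cap\{u>0\})+\gamma(\mathcal V\cap\{u>0\})\le\Phi(-t).\tag{9}$$
Indeed, reflection through the origin, with $k(a)$ replaced by $-k(-a)$, exchanges the two sets and preserves (8). It yields the same bound on $\{u<0\}$, and the two bounds add up to $2\Phi(-t)$.

*Step 3: An area-preserving injection.* Let $Q:=\{x\ge t,\ u>0\}$, so that $\gamma(Q)=\Phi(-t)/2$. Taking $\delta=0$ and using (8) shows that $\mathcal U\cap\{u>0\}\subseteq Q$. The part of $\mathcal V\cap\{u>0\}$ with $x\le-t$ has measure at most $\gamma(Q)$. It remains to show that
$$\gamma(\mathcal V_+)\le\gamma(Q\setminus\mathcal U),\qquad\mathcal V_+:=\mathcal V\cap\{x>-t,\ u>0\}.\tag{10}$$

Let $(a-t,u)\in\mathcal V_+$, so that $a>0$. Letting $\delta\uparrow2\sqrt{ta}$ in the definition of $\mathcal V$ and using (8) gives $u^2\ge4ta$. Discard the null set on which equality holds, and define
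$$\tilde u:=\sqrt{u^2-4ta},\qquad\delta:=u-\tilde u,\qquad\tilde a:=a-\frac{\delta^2}{4t}=\frac{\delta\tilde u}{2t}\in(0,a).$$
Map $(a-t,u)$ to $(t+\tilde a,\tilde u)\in Q$. This map has three properties.

First, its image avoids $\mathcal U$ up to a null set. The definition of $\mathcal V$ gives $\tilde u\ge k(\tilde a)$, membership of $\mathcal U$ requires $\tilde u\le k(\tilde a)$, and the graph of $k$ is null.

Second, it is injective and preserves area. In terms of $(\delta,\tilde u)\in(0,\infty)^2$,
$$(a,u)=\Big(\frac{\delta^2+2\delta\tilde u}{4t},\ \delta+\tilde u\Big),\qquad(\tilde a,\tilde u)=\Big(\frac{\delta\tilde u}{2t},\ \tilde u\Big).$$
Both parameterizations are injective and have Jacobian $\tilde u/(2t)$.

Third, it does not decrease the Gaussian density, because
$$(t+\tilde a)^2+\tilde u^2\le(t+a)^2+u^2-4ta=(a-t)^2+u^2.$$
These properties prove (10), and hence (9). ∎

### Proof for Theorem 3.3.2

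Keep the coordinates of the previous proof. Let $r:=x-f$, and let $\rho$ be the distance to $S$. Expectations are taken under $\gamma$.

By (6), the function $x-2r$ is 1-Lipschitz. Hence $\|\nabla r\|^2\le\partial_xr\le1$ almost everywhere. Since $r$ vanishes on $S$, we have $\Gamma=\mathbb E[\partial_xr]\in[0,\Phi(c)]$. If $\Gamma=0$, then $r\equiv0$. Since $r=\partial_x(\rho^2/2)$, the set $S$ is then invariant along $\mathbf v$.

Gaussian integration by parts gives $\mathbb E[f^2]=1-2\Gamma+\mathbb E[r^2]$. Put
$$\kappa:=1+c^2+\frac{c\,\phi(c)}{\Phi(c)}=2+\frac{m(c)-1}{\Phi(c)}.$$
All claims now follow from the inequality
$$\mathbb E[r^2]\le\kappa\,\mathbb E\|\nabla r\|^2.\tag{11}$$
It is proved by combining rearrangement with the classical ground-state substitution, for a potential constructed for the purpose.

*Step 1: Auxiliary functions.* For $s\ge0$, let
$$\ell(s):=\frac{\phi(c)}{\Phi(c)}\int_0^\infty e^{(c-s)y-y^2/2}\,dy,\qquad P(s):=s+c\,(1-\ell(s)).$$
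The function $\ell$ is the Laplace transform of a positive random variable $L$, and it satisfies $\ell'=(s-c)\ell-\phi(c)/\Phi(c)$. Hence $P(0)=0$ and
$$P'(s)-(s-c)P(s)=\kappa-s^2.\tag{12}$$
Define
$$a(s):=\frac{P(s)}s=1+c\,\mathbb E\int_0^Le^{-sy}\,dy,\qquad b(s):=\frac2{s^2}\int_0^sP(y)\,dy=2\int_0^1y\,a(sy)\,dy.$$
The function $a$ is smooth, convex and nonincreasing, with $a(0)=\kappa$. Therefore $b$ is nonincreasing, and
$$1\le a\le b\le\kappa,\qquad sb'=-2(b-a),\qquad-sa'\le\kappa-a.\tag{13}$$

Put $\chi(s):=s\sqrt{b(s)}$, so that $\chi\chi'=P$ and $\chi'^2=a^2/b$. For $s>0$, define the potential
$$W:=-\frac{\chi''-(s-c)\chi'}{\chi}.$$
Equation (12) becomes
$$\chi'^2-W\chi^2=\kappa-s^2.\tag{14}$$

*Step 2: $W$ is nondecreasing and at most one.* By (14), $W=1/b-N/(bs)^2$, where $N:=\kappa b-a^2\ge0$. Thus $W\le1$. The term $1/b$ is nondecreasing. The derivative of $N/(bs)^2$ has the sign of $bsN'-2N(2a-b)$. By (13), this quantity is at most
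$$b\big[-2\kappa(b-a)+2a(\kappa-a)\big]-2(\kappa b-a^2)(2a-b)=-4a^2(b-a)\le0.$$

*Step 3: A Hardy-type inequality.* Let $h$ be Lipschitz on $[0,\infty)$ with $h(0)=0$. Integration by parts gives
$$\int_0^\infty(h'^2-Wh^2)\,\phi(s-c)\,ds=\int_0^\infty\Big(h'-\frac{\chi'}\chi h\Big)^2\phi(s-c)\,ds\ge0.\tag{15}$$
The boundary term $h^2(\chi'/\chi)\phi(s-c)$ vanishes at both ends, since $0<\chi'/\chi\le1/s$. The integrals are finite by (14), since $h/\chi$ is bounded.

Now let $H$ be Lipschitz on $\mathbb R^d$ and zero on $S$. We claim that
$$\mathbb E[W(\rho)H^2;\rho>0]\le\mathbb E\|\nabla H\|^2.\tag{16}$$
The rearrangement $H^*$ of $|H|$ vanishes on $(-\infty,-c]$. By (R1), $\mathbb P[\rho\le s]\ge\Phi(s-c)$ for $s\ge0$. The nondecreasing rearrangement of $\rho$ is therefore at most $(x+c)_+$.

Let $W_j:=\max(W,-j)$, with $W_j(0):=-j$. This function is bounded and nondecreasing by Step 2. The Hardy-Littlewood rearrangement inequality gives
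$$\mathbb E[W(\rho)H^2;\rho>0]\le\mathbb E[W_j(\rho)H^2]\le\int_0^\infty W_j(s)H^*(s-c)^2\phi(s-c)\,ds.$$
Let $j\to\infty$, using monotone convergence. Then (15), with $h(s)=H^*(s-c)$, and (R3) yield (16).

*Step 4: Normal rays.* Outside $S$, write $r=\rho w$ with $w:=\mathbf v^\top\nabla\rho$. The function $w$ is locally Lipschitz there, and it is constant along every normal ray of $S$. Hence $\nabla w\perp\nabla\rho$ almost everywhere, and
$$\|\nabla r\|^2=w^2+\rho^2\|\nabla w\|^2.$$

Take $H:=\sqrt{b(\rho)}\,r$. It is locally Lipschitz, vanishes on $S$ and equals $\chi(\rho)w$ outside $S$. There,
$$\|\nabla H\|^2=\chi'(\rho)^2w^2+\chi(\rho)^2\|\nabla w\|^2\le\kappa\|\nabla r\|^2,$$
so $H$ is Lipschitz. By (16), (14) and $\chi(\rho)^2\le\kappa\rho^2$,
$$0\le\mathbb E\big[(\kappa-\rho^2)w^2+\chi(\rho)^2\|\nabla w\|^2;\ \rho>0\big]\le\kappa\,\mathbb E\|\nabla r\|^2-\mathbb E[r^2].$$
This is (11). ∎

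### Proof for Theorem 3.4.1

Pass to a subsequence that attains the relevant upper limit, and apply Lemma 3.2.1. If $\sigma_f=0$, both errors vanish in probability. Otherwise, the limit of $\hat Z_T(f)$ has the law of $\sigma_f\mathbf v^\top\Pi_{S\times\mathbb R}(\boldsymbol\xi)$, with the unit vector
$$\mathbf v:=\sigma_f^{-1}\Big(\boldsymbol\beta_f,\sqrt{\sigma_f^2-\|\boldsymbol\beta_f\|^2}\Big).$$
The limit of $Z_T(f)$ is $N(0,\sigma_f^2)$, and $\gamma(S\times\mathbb R)\ge q$. Part (i) follows from Theorem 3.3.1, the Portmanteau theorem and the continuity of $\Phi$. Part (ii) follows from Theorem 3.3.2 at each truncation level. ∎

### Proof for Theorem 3.5.1

Fix a small $\delta>0$. Let $R:=d/(2c)$, and let $\mathbb B$ be the ball bounded by $\Theta$.

*Step 1: A Gaussian calculation.* Let $\mathbf W=\boldsymbol\theta+\boldsymbol\xi$, and rotate so that $\boldsymbol\theta=R\mathbf e_1$. As $d\to\infty$,
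$$\|\mathbf W\|-W_1=\frac{\sum_{j\ge2}\xi_j^2}{\|\mathbf W\|+W_1}\to c,\qquad\frac{\|\mathbf W\|}R\to1$$
in probability. Consequently, $R-\boldsymbol\theta^\top\mathbf W/\|\mathbf W\|\to c$ and $\|\mathbf W\|-R-\xi_1\to c$. Fix $d$ so large that $R>c$ and
$$\mathbb P\Big[\frac{\boldsymbol\theta^\top\mathbf W}{\|\mathbf W\|}\ge R-c+\delta\Big]<\delta,\qquad\mathbb P[\xi_1\le-c,\ \mathbf W\notin\mathbb B]<\delta.\tag{17}$$

Choose finitely many unit vectors $\mathbf w_j$ such that the polytope $\mathcal P:=\{\mathbf y:|\mathbf w_j^\top\mathbf y|\le R\text{ for all }j\}$ lies within distance $\delta$ of $\mathbb B$. It contains $\mathbb B$. Put $\mathcal C_T:=\mathcal P/\sqrt T$.

Let $\mathbf W_T$ be $\sqrt T$ times the sample mean. Along any sequence in $\Theta$, we have $\mathbf W_T-\boldsymbol\theta_T\rightsquigarrow\boldsymbol\xi$. By compactness of $\Theta$ and (17), $q\ge\Phi(-c)-\delta$. This proves (a) for $\delta\le\epsilon$.

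*Step 2: Coherent estimators.* Let $\tilde{\boldsymbol\theta}:=\sqrt T\,\mathbb E_{\tilde{\mathcal F}}[\mathbf x]\in\mathcal P$ and
$$e:=-\tilde Z_T(f_{\boldsymbol\theta})=R-\boldsymbol\theta^\top\tilde{\boldsymbol\theta}/R.$$
Let $\boldsymbol\omega$ be the direction of $\tilde{\boldsymbol\theta}$. Since $\tilde{\boldsymbol\theta}$ is within $\delta$ of $\mathbb B$, the event $e\le c-2\delta$ implies that $\boldsymbol\theta$ lies in the cap
$$\Theta(\boldsymbol\omega):=\{\boldsymbol\theta\in\Theta:\boldsymbol\theta^\top\boldsymbol\omega\ge R-c+\delta\}.$$

Relative to the market with zero means, the likelihood ratio is
$$\prod_{t,j}(1+\theta_jX_{j,t}/\sqrt T)=\exp\big(\boldsymbol\theta^\top\mathbf W_T-R^2/2+o(1)\big),$$
uniformly in $\boldsymbol\theta$ and in the sample. If $\nu$ is the uniform law on $\Theta$, it follows that
$$\int\mathbb P_{\boldsymbol\theta}[e\le c-2\delta]\,d\nu\le(1+o(1))\,\mathbb E_{\mathbf 0}\Big[\sup_{\boldsymbol\omega}\int_{\Theta(\boldsymbol\omega)}\exp(\boldsymbol\theta^\top\mathbf W_T-R^2/2)\,d\nu\Big].$$

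The expression in brackets is continuous in $\mathbf W_T$. It is uniformly integrable, because $\mathbf W_T$ has bounded exponential moments of every order. The right side therefore converges to its Gaussian counterpart.

All caps have the same measure, so the supremum is attained by the cap centered at the direction of the observation. The limit thus equals the first probability in (17). For all large $T$, some $\boldsymbol\theta_T$ therefore satisfies $\mathbb P_{\boldsymbol\theta_T}[e\le c-2\delta]\le\delta$. This proves (b) for $2\delta\le\epsilon$.

*Step 3: Non-intrusive estimators.* If $\mathbf W_T\in\mathbb B$, then $e=-Z_T(f_{\boldsymbol\theta_T})$. Combined with Step 2 and (17), this gives
$$e\ge\max\{-Z_T(f_{\boldsymbol\theta_T}),c\}-2\delta$$
outside an event of probability at most $2\delta+o(1)$. The variable $-Z_T(f_{\boldsymbol\theta_T})$ is asymptotically standard normal. Choosing the truncation level large and then $\delta$ small proves (c). ∎

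### Proof for Proposition 3.6.2

The argument uses only the linearity of $\hat Z_T$ and the bound (5). Both also hold for $Z_T$, so it suffices to treat the IDF. Hats denote IDF estimates.

The covariances in (5) are at most $4\|f\|_\infty^2\alpha_{|k|}$ for $k\ne0$. By dominated convergence, $\hat Z_T(f_T)=o_p(1)$ whenever the functions $f_T$ are uniformly bounded and tend to zero almost surely.

*Step 1: Local expansions.* Let $\zeta$ be one of the points $(\boldsymbol\lambda^*,z_j)$ or $(\boldsymbol\tau,z_j)$. Differentiability of the LPM rules out an atom at the kink. The function $(z-\mathbf x^\top\boldsymbol\lambda)_+$ is therefore almost surely differentiable at $\zeta$, with a bounded gradient $\dot\ell$. Applying the preceding remark to its difference quotients gives
$$T\big[\hat{\mathcal L}(\zeta+\mathbf s/\sqrt T)-\hat{\mathcal L}(\zeta)\big]=\sqrt T\,\mathbf s^\top\nabla\mathcal L(\zeta)+\mathbf s^\top\hat Z_T(\dot\ell)+\tfrac12\mathbf s^\top\nabla^2\mathcal L(\zeta)\mathbf s+o_p(1).\tag{18}$$
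The LPM is jointly convex, so (R5) makes this expansion uniform for bounded $\mathbf s$. An expansion of the same form holds for $\hat c_0:=-\hat G$.

*Step 2: Contact points.* Fix $\mathbf s$, and put $\boldsymbol\lambda=\boldsymbol\lambda^*+\mathbf s/\sqrt T$. The right derivative of $\hat{\mathcal D}_{\boldsymbol\lambda}$ is $\hat{\mathcal F}_{\boldsymbol\tau}-\hat{\mathcal F}_{\boldsymbol\lambda}$, the difference between two marginal distribution functions.

Cover $[z_j+N/\sqrt T,z_j+\delta]$ with the grid $y_i:=z_j+N(1+\eta)^i/\sqrt T$. On $[y_i,y_{i+1}]$, the derivative is at least $\hat{\mathcal F}_{\boldsymbol\tau}(y_i)-\hat{\mathcal F}_{\boldsymbol\lambda}(y_{i+1})$. By Assumption 3.6.1(a), for small fixed $\eta$ and all large $N$, the population value of this bound is at least $k(y_i-z_j)$, where $k>0$ is a constant.

Consider the event that $A_T\le A$ and some sampling error reaches this value. By (5) and Chebyshev's inequality, its probability is at most a constant times $A^2N^{-2}\sum_i(1+\eta)^{-2i}$, plus $o(1)$. The same reasoning applies to the left of $z_j$. The minimizers of $\hat{\mathcal D}_{\boldsymbol\lambda}$ on $[z_j-\delta,z_j+\delta]$ are therefore $z_j+O_p(T^{-1/2})$.

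Now subtract the two expansions (18) and optimize over the local threshold. Its coefficients of order $\sqrt T$ cancel, because $\mathcal D'_{\boldsymbol\lambda^*}(z_j)=0$. The remaining quadratic problem is nondegenerate and gives
$$T\hat c_j(\boldsymbol\lambda^*+\mathbf s/\sqrt T)=\sqrt T(e_j+\mathbf a_j^\top\mathbf s)+\mathbf s^\top\mathbf W_j+\tfrac12\mathbf s^\top H_j\mathbf s+R_j+o_p(1).\tag{19}$$
Here $\mathbf a_j$ and $H_j$ are the gradient and Hessian of $c_j$. The terms $e_j:=-\sqrt T\hat{\mathcal D}_{\boldsymbol\lambda^*}(z_j)$ and $\mathbf W_j$ are values of $\hat Z_T$ at fixed bounded functions, and $R_j=O_p(1)$ does not depend on $\mathbf s$.

Since $\hat c_j$ is convex, (19) is uniform for bounded $\mathbf s$. It holds trivially for the binding sign constraints. All other constraints are slack for bounded $\mathbf s$ with probability tending to one, because the estimated LPMs are equi-Lipschitz and converge pointwise.

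*Step 3: The optimizer.* Restrict $\mathbf s$ to directions within the budget hyperplane, and let $\mu_j>0$ be the multipliers. In the Lagrangian, the terms of order $\sqrt T$ that depend on $\mathbf s$ cancel. Up to a constant,
$$T\hat c_0(\boldsymbol\lambda^*+\mathbf s/\sqrt T)=Q(\mathbf s)-\sqrt T\sum_j\mu_j\nu_j(\mathbf s)+o_p(1),\tag{20}$$
where
$$Q(\mathbf s):=\mathbf s^\top\mathbf W+\tfrac12\mathbf s^\top H\mathbf s,\qquad\nu_j(\mathbf s):=\sqrt T\hat c_j(\boldsymbol\lambda^*+\mathbf s/\sqrt T)=e_j+\mathbf a_j^\top\mathbf s+o_p(1).$$
Here $H$ is the Hessian of the Lagrangian and $\mathbf W:=\mathbf W_0+\sum_j\mu_j\mathbf W_j$.

Let $\mathbf s^\circ$ minimize $Q$ on $\mathcal A:=\{\mathbf s:e_j+\mathbf a_j^\top\mathbf s=0\text{ for all }j\}$. It is a fixed linear function of $\mathbf W$ and the $e_j$. Hence $\mathbf s^\circ=\hat Z_T(\boldsymbol\psi)$ for a fixed bounded $\boldsymbol\psi$. By the linear independence of the $\mathbf a_j$ and Brouwer's theorem, there is a feasible $\tilde{\mathbf s}=\mathbf s^\circ+o_p(1)$ at which all $\nu_j$ vanish.

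Suppose that an optimizer lies farther than a fixed $\epsilon>0$ from $\mathbf s^\circ$. By convexity, some feasible $\mathbf s$ with $\|\mathbf s-\mathbf s^\circ\|=\epsilon$ is then at least as good as $\tilde{\mathbf s}$. By (20),
$$Q(\mathbf s)+\sqrt T\sum_j\mu_j|\nu_j(\mathbf s)|\le Q(\mathbf s^\circ)+o_p(1).$$
This places $\mathbf s$ within $o_p(1)$ of $\mathcal A$, and it then contradicts the quadratic growth of $Q$ on $\mathcal A$ with probability tending to one. Thus $\sqrt T(\hat{\boldsymbol\lambda}-\boldsymbol\lambda^*)=\mathbf s^\circ+o_p(1)$.

The last assertion follows from Theorem 3.4.1 with $f=\nabla h(\boldsymbol\lambda^*)^\top\boldsymbol\psi$. ∎
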